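\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{ramsey}{Ramsey theorem for ordered structures}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ts}{\tau^{*}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Fc}{\mathcal F}

\title{Sign covariances for partially ordered and comparison data:
a Vapnik--Chervonenkis dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
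\begin{document}
\maketitle

\begin{abstract}
The Bergsma--Dassios sign covariance characterises independence of two real
variables through comparisons among four observations.  We prove that, for
partially ordered data, a bounded number of observations suffices if and only
if the order has finite Vapnik--Chervonenkis dimension.  For orders of
dimensions $v$ and $w$ we construct a nonnegative sign covariance $R$, based on
$v+w+4$ observations, that vanishes under independence and satisfies
\[
 \Delta_n\leq Cn^2R^{1/(4v+4w+2)}
\]
for every law and every $n$.  Here $\Delta_n$ is the total variation distance
from independence of the two order patterns of $n$ observations.  In infinite
dimension, dependence that is determined by the order can be exactly invisible
in any prescribed number of observations.  A quantitative form of the dichotomy
holds for comparisons of every arity, including comparisons of distances and
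orientations.  In finite dimension, one test detects every alternative with a
sample size polynomial in that of an oracle who knows the alternative.  In
infinite dimension, every test can need almost exponentially more.
Consequences include coefficients for interval-censored data, an
affine-invariant coefficient for random vectors that requires no moments, and a
linear lower bound on the number of observations needed under coordinatewise
dominance.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62H20; secondary
62G10, 06A07, 05D10.

\section{Introduction and main results}

Many observations can be compared but cannot be ranked.  Two censored event
times are ordered only if the intervals known to contain them are disjoint.
Vectors of outcomes are ordered by dominance, sets of symptoms by inclusion,
and curves pointwise.  In other settings a comparison involves more than two
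objects, as when one records which of two items is closer to a third.  A tie is
the simplest way in which a comparison can fail to order two observations.  We
ask how far the rank theory of independence extends beyond that case.

For real $z_1,\ldots,z_4$, write $ij\parallel kl$ if $z_i$ and $z_j$ both lie
strictly below, or both strictly above, $z_k$ and $z_l$.  Put
$a(z)=\1\{13\parallel24\}-\1\{12\parallel34\}$.  With $(X_i,Y_i)$ independent
copies of $(X,Y)$, the sign covariance of \citet{BD14} is
\begin{equation}\label{eq:tau}
 \ts(X,Y)=\E\{a(X_1,\ldots,X_4)\,a(Y_1,\ldots,Y_4)\}.
\end{equation}
\citet{GH} and \citet{BD26} proved that $\ts\geq0$ for every bivariate law,
with equality exactly under independence.  We shall use the quantitative form
\begin{equation}\label{eq:source}
 \ts(X,Y)\geq\frac83\sum_{\epsilon,\eta\in\{<,\leq\}}
 \iint\operatorname{Cov}\bigl(\1\{X\mathrel{\epsilon}x\},
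 \1\{Y\mathrel{\eta}y\}\bigr)^2\,P_X(dx)\,P_Y(dy)
\end{equation}
of this result \citep[Thm.~2]{BD26}.

Definition~\eqref{eq:tau} makes sense in any partial order, and counting only
the orderable configurations is how Kendall's tau is usually adapted to
censoring \citep{Oakes}.  For $\ts$ this device fails as soon as
incomparability is not transitive.  Suppose that $x<y$ and that $z$ is
comparable with neither.  If $X$ is uniform on $\{x,y,z\}$ and $Y=\1\{X=z\}$,
then $Y$ is constant on every orderable quadruple, and so $\ts=0$.

\smallskip
\noindent\emph{A censored $2\times4$ example.}
Nonnegativity fails too.  Let $X$ be an event at time $1$, $3$ or $4$, or an
observation $2^+$ that is right-censored at time $2$.  Let $8P$ be the table
\[
\begin{array}{c|cccc}
 &1&2^+&3&4\\ \hline
 Y=0&1&2&0&1\\
 Y=1&1&0&1&2
\end{array}
\]
One pair lies below another when they fall in $\{1\}$ and $\{2^+,3,4\}$, or in
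$\{1,3\}$ and $\{4\}$.  These two cases overlap in $\{1\}$ and $\{4\}$.  The
corresponding $2\times2$ tables have determinants $0$, $0$ and $1/64$, and
inclusion--exclusion gives $\ts=4(0+0-64^{-2})=-1/1024$.

\medskip
The question is therefore whether \emph{some} coefficient, built from the
comparisons among a bounded number of observations, can take the place of
$\ts$.  Our main result is that such a coefficient exists precisely when the
order has finite dimension in the sense of \citet{VC}.  In that case a single
coefficient controls, with polynomial loss, all the dependence that comparisons
reveal in samples of any size.  The same condition decides, for comparisons of
any arity, whether one test can adapt to all alternatives at polynomial cost.

The question goes back to \citet{Hoeffding48}, who showed for laws with
continuous densities that equiprobable rankings of five observations imply
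independence.  \citet{Yanagimoto} reduced five to four, and \citet{KP} proved
the corresponding statement for limits of permutations.  \citet{WDM} obtained
a consistent coefficient from the coordinatewise ranks of $p+q+4$ observations
in $\R^p\times\R^q$.  Comparisons of distances underlie the procedures of
\citet{HHG} and \citet{Pan}.  For general partial orders, \citet{Rosenbaum}
studied analogues of the classical rank statistics, which are directed at
monotone alternatives.  We know of no earlier necessary and sufficient
condition for a consistent coefficient to exist.  The search for further rank
covariances that determine independence is proposed in the outlook of
\citet{BD26}.

\subsection{Comparison systems and their dimension}

A \emph{comparison system} of arity $r\geq2$ is a standard Borel space $S$ with
finitely many Borel relations on $S^r$.  An \emph{anchor} is a tuple
$z\in S^{r-1}$.  Fix a relation and one of its $r$ slots, and fill the other
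slots with $z$.  The set of $x\in S$ that satisfy the relation when placed in
the chosen slot is a \emph{question} at $z$.  Every anchor carries the same
finite number $J$ of questions, and we write $e(x,z)\in\{0,1\}^J$ for the
answers of $x$.  A partial order is the system whose only relation is the strict
order.  Its questions are $\{x:x<z\}$ and $\{x:x>z\}$, and, as in
\eqref{eq:tau}, a tie is treated as an incomparability.

Call $k$ questions \emph{free} if each of the $2^k$ combinations of answers is
given by some point of $S$.  The \emph{dimension} of the system is the supremum
of such $k$.  It is the Vapnik--Chervonenkis dimension of $S$, regarded as a
class of binary functions of the question.  The real line has dimension one.

The \emph{pattern} of $x_1,\ldots,x_n$ records which relations hold on each
$r$-tuple of distinct indices.  Let $X$ and $Y$ take values in systems of
arities $r$ and $s$, and let $P$ be their joint law.  A \emph{comparison
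coefficient of order $n$} is the expectation of a fixed function of the patterns
of $X_1,\ldots,X_n$ and of $Y_1,\ldots,Y_n$.  A \emph{comparison test} is a test
that depends only on these two patterns.  Let $\Delta_n(P)\in[0,1]$ be the total
variation distance between the laws of the pair of patterns under $P$ and under
$P_X\otimes P_Y$.  It is nondecreasing in $n$.  The number
\[
 N(P)=\inf\{n:\Delta_n(P)\geq1/2\}
\]
measures the sample size needed by an oracle who knows $P$ and must distinguish
it from $P_X\otimes P_Y$ by comparisons.

Comparisons cannot separate points that always give the same answers.  The
\emph{type} $X^\circ$ of $X$ is the function $e(X,\cdot)$, viewed as a random
element of $L^1(P_X^{\otimes(r-1)};\R^J)$.  We say that $X$ is \emph{separated}
if it is almost surely a measurable function of $X^\circ$.  Every real random
variable $Y$ is separated, because its type determines $F_Y(Y)$, and
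$Y=F_Y^{-1}(F_Y(Y))$ almost surely.

\subsection{The anchored sign covariance}

Let $Z_1,Z_2,\ldots$ and $W_1,W_2,\ldots$ be independent anchors with laws
$P_X^{\otimes(r-1)}$ and $P_Y^{\otimes(s-1)}$.  Let $\Ac_k$ be the finite
partition of $S$ according to the answers at $Z_1,\ldots,Z_k$, and define
$\Bc_l$ from $W_1,\ldots,W_l$ in the same way.  With $\nu=P-P_X\otimes P_Y$, put
\begin{equation}\label{eq:R}
 \boxed{\qquad
 R_{k,l}(X,Y)=\E\sum_{A\in\Ac_k}\sum_{B\in\Bc_l}\nu(A\times B)^2.
 \qquad}
\end{equation}
For real variables with atomless margins, $R_{1,1}$ is four times the functional
of \citet{BKR}.  In general $R_{k,l}$ is a Hilbert--Schmidt criterion
\citep{Gretton} whose kernels depend on the margins.  Partitions generated by
sample points are also used by \citet{Heller16}.  The point at issue is whether
$k$ and $l$ can be kept bounded.

Write $x\sim x'$ if $x$ and $x'$ lie in the same cell of $\Ac_k$, and set
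\begin{align*}
 b_X&=\1\{X_1\sim X_3\}+\1\{X_2\sim X_4\}-\1\{X_1\sim X_2\}-\1\{X_3\sim X_4\}\\
 &=-\sum_{A\in\Ac_k}\{\1_A(X_1)-\1_A(X_4)\}\{\1_A(X_2)-\1_A(X_3)\}.
\end{align*}
Define $b_Y$ from $\Bc_l$ likewise.  Given the anchors, the product
$\{\1_A(X_1)-\1_A(X_4)\}\{\1_B(Y_1)-\1_B(Y_4)\}$ has mean $2\nu(A\times B)$.
Therefore
\begin{equation}\label{eq:kernel}
 R_{k,l}=\tfrac14\E(b_Xb_Y).
\end{equation}
The anchors can be taken from disjoint groups of further observations.  Thus
$R_{k,l}$ is a comparison coefficient of order
\[
 m(k,l)=(r-1)k+(s-1)l+4.
\]
Its kernel takes values in $[-1,1]$ and has mean zero under independence, so
\begin{equation}\label{eq:easy}
 0\leq R_{k,l}\leq\min\{1,\,2\Delta_{m(k,l)}\}.
\end{equation}

If $Y$ is real, its anchors can be dispensed with.  For binary arguments,
$a(z)=-(z_1-z_4)(z_2-z_3)$.  Hence
\begin{equation}\label{eq:tauk}
 \boxed{\qquad
 \ts_k(X,Y)=\E\{b_X\,a(Y_1,\ldots,Y_4)\}
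 =\E\sum_{A\in\Ac_k}\ts(\1_A(X),Y)
 \qquad}
\end{equation}
is a comparison coefficient of order $(r-1)k+4$.

\subsection{Main results}

\begin{theorem}[Finite dimension]\label{thm:finite}
Let $X$ and $Y$ take values in comparison systems of arities $r,s$ and
dimensions at most $v,w$, where $1\leq v,w<\infty$.  Put $R=R_{v,w}$ and
$m=m(v,w)$.  For every joint law:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=2pt,topsep=2pt]
\item $R\geq0$, and
\[
 \boxed{\quad
 R=0\ \Longleftrightarrow\ X^\circ\indep Y^\circ
 \ \Longleftrightarrow\ \Delta_m=0
 \ \Longleftrightarrow\ \Delta_n=0\text{ for all }n.
 \quad}
\]
If $X$ and $Y$ are separated, these conditions are equivalent to $X\indep Y$.
\item With a constant $C$ that depends only on the two systems,
\begin{equation}\label{eq:inverse}
 \boxed{\qquad
 \Delta_n\leq C\,n^{\max(r,s)}\,R^{1/(4v+4w+2)}\qquad\text{for all }n.
 \qquad}
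\end{equation}
\item If $Y$ is real, then $\ts_v\geq\frac89R_{v,1}$, and $\ts_v=0$ if and only
if $X^\circ\indep Y$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a comparison system for $X$, let $Y$ be real, and let $0<\alpha\leq1/4$.
The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em,itemsep=2pt,topsep=2pt]
\item The system has finite dimension.
\item There is an $m$ such that, along every sequence of joint laws,
$\Delta_m\to0$ implies $\Delta_n\to0$ for every $n$.
\item There are comparison tests $\varphi_n$, of level $\alpha$ under every
independent law, and a constant $C$, such that $\E_P\varphi_n\geq1-\alpha$
whenever $n\geq C\,N(P)^C$.
\end{enumerate}
For a partial order they are also equivalent to:
\begin{enumerate}[label=\textup{(\alph*)},start=4,leftmargin=2.4em,itemsep=2pt,topsep=2pt]
\item Among the laws with $X$ separated, some comparison coefficient vanishes
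exactly when $X\indep Y$.
\end{enumerate}
In infinite dimension, all the failures occur with $X$ finitely supported and
$Y$ binary.  Condition \textup{(b)} then fails along laws with $N(P)$ bounded.
Moreover, for any tests of level $\alpha$ and all large $k$, there is a law
with $N(P)=O(k\log k)$ against which the power is less than $1/2$ at sample size
$\lfloor2^{k/2-1}\rfloor$.
\end{theorem}

The restriction of (d) to partial orders is needed.  Any system can be enlarged
by a total order pulled back from $\R$ by a Borel injection, after which $\ts$
satisfies (d).  Such an enlargement does not restore (b) or (c).

The dimension also governs the number of observations required.  Call a
coefficient \emph{consistent} on a class of laws if, on that class, it is
nonnegative and vanishes exactly under independence.

\begin{theorem}[Sharpness of the order]\label{thm:order}
Consider partially ordered, separated $X$.
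\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=2pt,topsep=2pt]
\item Let $Y$ be uniform on $\{0,1\}$, as in the balanced two-sample problem.
Every partial order of dimension $v\geq1$ admits a consistent coefficient of
order $v+2$.  Some partial order of dimension $v$ admits none of smaller order.
\item Let $Y$ be an arbitrary real variable.  Order $v+4$ always suffices, and
order $v+1$ does not.  For strict coordinatewise dominance on $\R^p$, $p\geq2$,
the least order of a consistent coefficient lies between $p+1$ and $2p+4$.
\end{enumerate}
\end{theorem}

\medskip
\noindent\emph{Proof strategy.}
Section~\ref{sec:algebra} shows that the total variation of a signed measure on
the cells of many anchors is at most the sum of its variations on the cells of
$2v$ anchors.  Section~\ref{sec:laws} combines this inequality with resampling
within cells and proves Theorem~\ref{thm:finite}.  Section~\ref{sec:infinite}
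hides dependence in a Boolean function of many free questions.  A random
function defeats every test.  Parity defeats every bounded order, once Ramsey's
theorem has removed the information in the remaining comparisons.

\section{Deleting anchors: a finite total variation bound}
\label{sec:algebra}

In this section the system has dimension at most $v$, and the anchors
$z_1,\ldots,z_k$ are fixed.  For $I\subset[k]=\{1,\ldots,k\}$, let $\Ac(I)$ be
the partition of $S$ into nonempty cells according to the answers at $z_i$,
$i\in I$.  For a finite signed measure $\mu$ on $S$, put
\[
 \|\mu\|_I=\sum_{A\in\Ac(I)}|\mu(A)|.
\]

\begin{proposition}[total variation bound]\label{prop:tv}
For $k\geq2v$,
\begin{equation}\label{eq:tv}
 \boxed{\qquad
 \|\mu\|_{[k]}\leq\sum_{I\subset[k],\ |I|=2v}\|\mu\|_I.
 \qquad}
\end{equation}
There is also a constant $C_0=C_0(v,J)$ such that, whenever $|I|=2v$,
\begin{equation}\label{eq:half}
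 \|\mu\|_I\leq C_0\sum_{I'\subset I,\ |I'|=v}\|\mu\|_{I'}.
\end{equation}
\end{proposition}

The proof uses two lemmas.  The first is the linear-algebraic form of the
Sauer--Shelah lemma \citep{FP,Smolensky}.  The second, when each anchor carries
one question, is the edge-density bound of \citet{HLW} in the weighted form of
\citet{Haussler}.  We prove both in the form needed here.  The additional step
is to use the second lemma to limit cancellation in a signed measure.

A \emph{monomial} is a product of indicators of questions at $z_1,\ldots,z_k$,
and its degree is the number of factors.

\begin{lemma}[monomials of low degree]\label{lem:monomials}
Every function that is constant on the cells of $\Ac([k])$ is a linear
combination of monomials of degree at most $v$.
\end{lemma}

\begin{proof}
The indicator of a cell is a product of factors $\1_Q$ and $1-\1_Q$, so the
monomials of all degrees span.  Any $v+1$ questions omit some combination of
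answers.  The corresponding product of $v+1$ factors $\1_Q$ or $1-\1_Q$ vanishes
on $S$.  Expanding it expresses the product of the $v+1$ indicators through
monomials of lower degree.  Repeating this substitution reduces every monomial
to degree at most $v$.
\end{proof}

\begin{lemma}[weighted deletion]\label{lem:deletion}
For nonnegative weights $u_A$, $A\in\Ac([k])$,
\begin{equation}\label{eq:deletion}
 \sum_{i=1}^k\ \sum_{B\in\Ac([k]\setminus\{i\})}
 \Bigl(\sum_{A\subset B}u_A-\max_{A\subset B}u_A\Bigr)
 \leq v\sum_Au_A.
\end{equation}
\end{lemma}

\begin{proof}
First let $u$ be the indicator of a set $\Fc$ of cells.  Let $\Fc_i$ be the set
of cells of $\Ac([k]\setminus\{i\})$ that contain a member of $\Fc$.  The
left-hand side of \eqref{eq:deletion} is then $\sum_i(|\Fc|-|\Fc_i|)$.

By Lemma~\ref{lem:monomials}, $\R^{\Fc}$ has a basis of $|\Fc|$ monomials of
degree at most $v$.  The basis monomials that involve no question at $z_i$ are
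linearly independent functions on $\Fc_i$, so there are at most $|\Fc_i|$ of
them.  At least $|\Fc|-|\Fc_i|$ basis monomials therefore involve $z_i$.  Each
involves at most $v$ anchors, and hence $\sum_i(|\Fc|-|\Fc_i|)\leq v|\Fc|$.

For general weights, apply this case to $\1\{u_A>\theta\}$ and integrate over
$\theta>0$, using $\max_Au_A=\int_0^\infty\max_A\1\{u_A>\theta\}\,d\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Take $u_A=|\mu(A)|$.  For $B\in\Ac([k]\setminus\{i\})$, the triangle inequality
gives
\[
 |\mu(B)|\geq2\max_{A\subset B}u_A-\sum_{A\subset B}u_A
 =\sum_{A\subset B}u_A-2\Bigl(\sum_{A\subset B}u_A-\max_{A\subset B}u_A\Bigr).
\]
Summing over $B$ and $i$ and applying Lemma~\ref{lem:deletion}, we obtain
\begin{equation}\label{eq:onestep}
 (k-2v)\|\mu\|_{[k]}\leq\sum_{i=1}^k\|\mu\|_{[k]\setminus\{i\}}.
\end{equation}
Inequality~\eqref{eq:tv} is trivial for $k=2v$.  For larger $k$, apply it
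inductively to each term on the right of \eqref{eq:onestep}.  Every set $I$ of
size $2v$ occurs for exactly $k-2v$ values of $i$, which proves \eqref{eq:tv}.

For \eqref{eq:half}, use Lemma~\ref{lem:monomials} to write the indicator of
each cell of $\Ac(I)$ as a combination of monomials of degree at most $v$.  The
coefficients can be chosen as a function of the set of answer vectors that
occur.  This is one of the finitely many subsets of $\{0,1\}^{2vJ}$, so the
coefficients are bounded in terms of $v$ and $J$.  So are the numbers of cells
and monomials.  Finally, a monomial of degree at most $v$ is the indicator of a
union of cells of some $\Ac(I')$ with $|I'|=v$.  Its integral against $\mu$ is
at most $\|\mu\|_{I'}$ in absolute value.
\end{proof}

\section{Passage to arbitrary laws and zero sets}
\label{sec:laws}

We return to random anchors and the setting of Theorem~\ref{thm:finite}.
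Constants $C$ depend only on the two systems.  Put
\[
 V_{k,l}=\E\sum_{A\in\Ac_k}\sum_{B\in\Bc_l}|\nu(A\times B)|.
\]
Apply Proposition~\ref{prop:tv} to $\mu=\nu(\cdot\times B)$ for each
$B\in\Bc_l$, sum over $B$, and take expectations.  For $k\geq2v$ this gives
\[
 V_{k,l}\leq\binom{k}{2v}V_{2v,l}\leq Ck^{2v}V_{v,l}.
\]
The same argument applies to the second variable.  Since $\Ac_v$ and $\Bc_w$
have boundedly many cells, Cauchy--Schwarz gives $V_{v,w}\leq C\sqrt R$.  Hence
\begin{equation}\label{eq:Vkk}
 V_{k,k}\leq Ck^{2v+2w}\sqrt R,\qquad k\geq2\max(v,w).
\end{equation}

\subsection{Resampling within cells}

The next lemma says that the cells almost determine the patterns.  Partitions of
this kind also underlie the regularity lemma for graphs of bounded
Vapnik--Chervonenkis dimension \citep{LS}.

\begin{lemma}[resampling]\label{lem:resampling}
For all $n,k\geq1$,
\[
 \Delta_n\leq\frac n2\,V_{k,k}+\frac{2rvn^r+2swn^s}{k+1}.
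\]
\end{lemma}

\begin{proof}
Draw the sample from $P$, independently of the anchors.  Given the sample and
the anchors, draw $X_i'$ from $P_X$ conditioned on the cell of $\Ac_k$ that
contains $X_i$.  Draw $Y_i'$ from $P_Y$ and $\Bc_k$ in the same way, with all
these draws conditionally independent.  Given the anchors, the pairs
$(X_i',Y_i')$ are iid, with margins $P_X$ and $P_Y$.  Their law is at total
variation distance $\frac12\sum_{A,B}|\nu(A\times B)|$ from $P_X\otimes P_Y$.
The resampled data are therefore within distance $nV_{k,k}/2$ of a sample from
$P_X\otimes P_Y$.  It remains to bound the probability that resampling changes a
pattern.

Consider one further anchor $Z_{k+1}$.  Given $Z_1,\ldots,Z_{k+1}$, the
probability that $X_1$ and $X_1'$ answer differently at $Z_{k+1}$ is
\[
 \sum_{B\in\Ac_k}\Bigl(P_X(B)-\sum_{A\subset B}\frac{P_X(A)^2}{P_X(B)}\Bigr)
 \leq2\sum_{B\in\Ac_k}\Bigl(P_X(B)-\max_{A\subset B}P_X(A)\Bigr).
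\]
Here $A$ runs over $\Ac_{k+1}$, null cells $B$ are omitted, and we used
$1-t^2\leq2(1-t)$.  Apply Lemma~\ref{lem:deletion} to the $k+1$ anchors with
$u_A=P_X(A)$.  Because the anchors are exchangeable, it gives
\begin{equation}\label{eq:fresh}
 \Pr\{e(X_1,Z_{k+1})\neq e(X_1',Z_{k+1})\}\leq\frac{2v}{k+1}.
\end{equation}

Now fix $r$ distinct indices, and replace the corresponding $X_i$ by $X_i'$ one
at a time.  When $X_i$ is replaced, the other $r-1$ entries have law
$P_X^{\otimes(r-1)}$ and are independent of $(X_i,X_i',Z_1,\ldots,Z_k)$.  They
can thus serve as $Z_{k+1}$ in \eqref{eq:fresh}.  A union bound over $r$
replacements and at most $n^r$ tuples shows that the $X$-pattern changes with
probability at most $2rvn^r/(k+1)$.  The $Y$-pattern is treated identically.
\end{proof}

\subsection{Completion}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\noindent\emph{The quantitative bound.}
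By Lemma~\ref{lem:resampling} and \eqref{eq:Vkk},
\[
 \Delta_n\leq Cn^{\max(r,s)}\bigl(k^{2v+2w}\sqrt R+k^{-1}\bigr),
 \qquad k\geq2\max(v,w).
\]
If $R=0$, let $k\to\infty$.  Otherwise put $\gamma=1/(4v+4w+2)$ and take
$k=\lceil R^{-\gamma}\rceil+2\max(v,w)$.  Since $R\leq1$, both terms in
parentheses are at most $CR^\gamma$.  This proves (ii).

\medskip
\noindent\emph{The zero set.}
If $R=0$, then all $\Delta_n$ vanish by (ii).  If $\Delta_m=0$, then $R=0$ by
\eqref{eq:easy}.  It remains to relate these conditions to the types.

We claim that, for almost every sequence $z_1,z_2,\ldots$ of anchors, $X^\circ$
and $(e(X,z_j))_{j\geq1}$ generate the same $\sigma$-field up to null sets.  Let
$X$ and $\widetilde X$ be conditionally iid given $X^\circ$.  They have the same
type, so Fubini's theorem shows that, for almost every $z$,
$e(X,z)=e(\widetilde X,z)$ almost surely.  For such $z$, $e(X,z)$ is almost
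surely a function of $X^\circ$.  In the other direction, let $g$ range over a
countable dense subset of $L^1(P_X^{\otimes(r-1)};\R^J)$.  By the strong law and
Fubini's theorem, for almost every sequence of anchors,
\[
 \|X^\circ-g\|_{L^1}=\lim_{k\to\infty}\frac1k\sum_{j=1}^k|e(X,z_j)-g(z_j)|
 \qquad\text{almost surely, for all these }g.
\]
These distances generate the Borel $\sigma$-field of $L^1$, which proves the
claim.  The same holds for $Y$.

If $X^\circ\indep Y^\circ$, the claim gives $\nu(A\times B)=0$ for all cells and
almost all anchors, so $R=0$.  If $R=0$, then \eqref{eq:Vkk} gives $V_{k,k}=0$
for all large $k$.  For almost all anchors, the two infinite sequences of
answers are then independent, and the claim gives $X^\circ\indep Y^\circ$.  This
proves (i); its last assertion follows from the definition of separation.

\medskip
\noindent\emph{A real second variable.}
Fix a cell $A$, and put $g_<(y)=\nu(A\times(-\infty,y))$ and
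$g_\leq(y)=\nu(A\times(-\infty,y])$.  For the binary variable $\xi=\1_A(X)$, the
only nontrivial threshold events in \eqref{eq:source} are $\{\xi\leq0\}$ and
$\{\xi<1\}$.  They coincide, and their weights add to one.  Hence
\[
 \ts(\1_A(X),Y)\geq\frac83\int(g_<^2+g_\leq^2)\,dP_Y.
\]
The three cells determined by an anchor $y$ contribute
\[
 g_<^2+(g_\leq-g_<)^2+g_\leq^2\leq3(g_<^2+g_\leq^2)
\]
to \eqref{eq:R}.  Summing over $A$ and using \eqref{eq:tauk} gives
$\ts_v\geq\frac89R_{v,1}$.  As $Y$ is separated, $\ts_v=0$ therefore implies
$X^\circ\indep Y$.  Conversely, if $X^\circ\indep Y$, the claim above shows that
every term in \eqref{eq:tauk} vanishes almost surely.
\end{proof}

\section{Infinite dimension and sharpness}
\label{sec:infinite}

We first record how a coefficient yields a test.  Let $U_n$ be the $U$-statistic
with kernel \eqref{eq:kernel}, of order $m=m(k,l)$, and put
$t_n=\{2\log(1/\alpha)/\lfloor n/m\rfloor\}^{1/2}$.  The kernel lies in
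$[-1,1]$, so each of the deviations $\pm(U_n-R_{k,l})\geq t_n$ has probability
at most $\alpha$ \citep{Hoeffding63}.  Consequently
\begin{equation}\label{eq:test}
 \1\{U_n>t_n\}\ \text{ has level }\alpha,\text{ and has power at least }
 1-\alpha\text{ when }R_{k,l}\geq2t_n.
\end{equation}
For $n<m$ the test never rejects.

All our counterexamples have the same form.  Take $k$ free questions
$Q_1,\ldots,Q_k$ at anchors $z_1,\ldots,z_k$, and list the $d=k(r-1)$ entries of
these anchors.  Let $L\geq1$.  For $\ell\in[L]$ and $b\in\{0,1\}^k$, take a
point $x_{\ell,b}$ whose answers to $Q_1,\ldots,Q_k$ are $b$.  Given
$f:\{0,1\}^k\to\{0,1\}$, let $P_f$ be the following law.
\begin{itemize}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item With probability $1/2$, the observation is an \emph{anchor observation}:
$X$ is the entry in a uniformly chosen position of the list, and $Y$ is an
independent fair bit.
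\item With probability $1/2$, it is a \emph{point observation}: $(\ell,b)$ is
uniform, $X=x_{\ell,b}$, and $Y=f(b)$.
\end{itemize}
Let $P_*$ be the law with the same $X$-margin under which $Y$ is an independent
fair bit.

\subsection{Random functions and the cost of adaptation}

\begin{proposition}\label{prop:adaptation}
Suppose that the dimension is infinite, $\alpha\leq1/4$, $k\geq7$ and
$n\leq2^{k/2-1}$.  For every level-$\alpha$ test of independence based on $n$
observations, there is an $f$ such that the power against $P_f$ is less than
$1/2$, while $N(P_f)\leq Ck\log k$.  The constant $C$ depends only on $r$.
\end{proposition}

\begin{proof}
Take $L=1$.  Call $f$ balanced if its mean lies in $[0.4,0.6]$.  In that case
each value of $Y$ has probability at most $0.55$.

\medskip
\noindent\emph{The oracle.}
Let $f$ be balanced.  Split the sample into batches of sizes
\[
 n_1=\lceil2d\log(8d)\rceil,\qquad n_2=\lceil50\log(8n_1^d)\rceil.
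\]
Each assignment of $d$ distinct observations of the first batch to the $d$
positions of the list produces $k$ questions, with the same relations and slots
as $Q_1,\ldots,Q_k$.  Applying $f$ to the answers gives a predictor of $Y$.
Reject if the observed $Y$-values are not all equal and some predictor is
correct on more than $65\%$ of the second batch.  This is a comparison test.

Under the product of the margins, a fixed predictor is correct with probability
at most $0.55$.  By Hoeffding's inequality, the rejection probability is at most
$n_1^de^{-n_2/50}\leq1/8$.  Under $P_f$, all $d$ positions are drawn in the
first batch, except with probability at most $de^{-n_1/(2d)}\leq1/8$.  One
predictor is then correct with probability $3/4$, and it misses the threshold
with probability at most $e^{-n_2/50}\leq1/8$.  The $Y$-values are all equal
with probability less than $1/8$.  The rejection probability is thus at least
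$5/8$.  Hence $N(P_f)\leq n_1+n_2\leq Ck\log k$.

\medskip
\noindent\emph{The given test.}
Choose $f$ uniformly among all Boolean functions, and then sample from $P_f$.
On the event that the point observations have distinct labels $b$, the sample
has the same law as under $P_*$.  The complementary event has probability at
most $n^22^{-k-1}\leq1/8$.  The average power is therefore at most
$\alpha+1/8\leq3/8$.  By Chebyshev's inequality, $f$ is balanced with
probability at least $1-25\cdot2^{-k}>3/4$.  Some balanced $f$ thus gives power
less than $1/2$.
\end{proof}

\subsection{Parity and patterns of bounded size}

The parity of $b$ cannot be read from fewer than $k$ anchors.  It might,
however, be revealed by comparisons among the points $x_{\ell,b}$ themselves.
We exclude this by the following theorem of \citet{NR77,NR83} and \citet{AH}.
Its use to make an unbounded family of free sets homogeneous is familiar in
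model theory; see \citet{Scow}.

\begin{ramsey}
Let $H$ be a finite linearly ordered structure in a finite relational signature,
and let $m,c\geq1$.  There is a finite linearly ordered structure $G$ with the
following property.  For every colouring with $c$ colours of the subsets of $G$
of size at most $m$, there is an induced ordered copy of $H$ within which
isomorphic subsets have the same colour.
\end{ramsey}

This form follows by applying the usual statement in turn to each isomorphism
class of subsets of $H$.

\begin{proposition}\label{prop:parity}
Suppose that the dimension is infinite, and let $f$ be parity.  For all $k\geq2$
and $L\geq1$, the questions and points can be chosen so that
\[
 \Delta_k(P_f)\leq\binom k2\frac1L,\qquad R_{k,1}(P_f)\geq c_k,
\]
where $c_k>0$ does not depend on $L$.
\end{proposition}

\begin{proof}
\noindent\emph{A homogeneous configuration.}
There are finitely many relations and slots.  For one of these choices,
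therefore, there are arbitrarily large free families of questions.

Let $H$ consist of question vertices $1,\ldots,k$, followed by point vertices
$(\ell,b)$ in lexicographic order.  A unary predicate marks the question
vertices, and a binary relation joins $(\ell,b)$ to $i$ when $b_i=1$.  Let $G$
be any finite ordered structure in this signature.  Attach to its question
vertices a free family of questions with the chosen relation and slot.  Attach
to each of its other vertices a point of $S$ whose answers reproduce the binary
relation.

For a set of at most $k$ vertices of $G$, list in order the attached points and
the entries of the attached anchors.  Colour the set by the truth values of all
relations on all $r$-tuples from this list, with repetitions allowed.  The
number of colours is bounded independently of $G$.  We may thus take $G$ as in
the Ramsey theorem.  The resulting copy of $H$ supplies the questions $Q_i$ and
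the points $x_{\ell,b}$.

\medskip
\noindent\emph{Small patterns.}
Take $k$ observations.  Condition on which are anchor observations, on their
positions in the list, and on the labels $\ell$ of the point observations.
Suppose that these labels are distinct.  Let $I$ be the set of question vertices
whose anchors have contributed an observation.  The order of all the vertices
involved is now fixed.  Their isomorphism class is determined by the bits
$(b_i)_{i\in I}$ of the point observations.  By homogeneity, so is the
$X$-pattern.

If there is any point observation, then $|I|<k$.  The parities of the point
observations are then independent fair bits, independent of all the bits indexed
by $I$.  Thus the two patterns have the same conditional law under $P_f$ and
$P_*$.  This also holds when there is no point observation.  The labels $\ell$
fail to be distinct with probability at most $\binom k2/L$, and $P_*$ is the
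product of the margins of $P_f$.  This proves the first bound.

\medskip
\noindent\emph{Large patterns.}
With probability at least $(2d)^{-d}$, the random anchors $Z_1,\ldots,Z_k$ equal
$z_1,\ldots,z_k$.  The set $Q=Q_1\cap\cdots\cap Q_k$ is then a union of at most
$2^{kJ}$ cells, and $|\nu(Q\times\{1\})|=2^{-k-2}$.  One anchor always separates
the two values of $Y$.  By Cauchy--Schwarz,
\[
 R_{k,1}(P_f)\geq(2d)^{-d}\,2^{-kJ}\,4^{-k-2}.\qedhere
\]
\end{proof}

\subsection{Partial orders}

For a partial order, transitivity removes the error $\binom k2/L$.  Let
$\mathsf B_k$ be the partial order with elements $z_1,\ldots,z_k$ and $x_b$,
$b\in\{0,1\}^k$, whose only relations are $z_i<x_b$ for $b_i=1$.

\begin{lemma}\label{lem:copy}
A partial order of infinite dimension contains, for every $k\geq2$, an induced
copy of $\mathsf B_k$ or of its reverse.
\end{lemma}

\begin{proof}
Use the homogeneous configuration above with $L=1$.  After reversing the order
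if necessary, $Q_i=\{x:x>z_i\}$.  All pairs of point vertices are isomorphic, so
either the $x_b$ form a chain or no two are comparable.  Along a chain the answer
vectors would be nested, which they are not.  Hence no two $x_b$ are comparable.
Since $z_i<x_{(1,\ldots,1)}$, it follows that no $x_b$ equals or lies below any
$z_i$.  Finally, $z_i\leq z_j$ would give $Q_j\subset Q_i$, which is impossible
for free questions with $i\neq j$.
\end{proof}

\begin{lemma}\label{lem:exact}
On $\mathsf B_k$, $k\geq1$, let $f$ be parity, and put
$P^{(t)}=P_*+t(P_f-P_*)$ for $-1\leq t\leq1$.  Under $P^{(t)}$, the variable $X$
is separated, $Y$ is uniform on $\{0,1\}$, and $X\indep Y$ only for $t=0$.  The
joint law of the patterns of $n$ observations is constant in $t$ if $n\leq k$,
and affine in $t$ if $n=k+1$.
\end{lemma}

\begin{proof}
Under $P^{(t)}$, a point observation has $Y=f(b)$ with probability $(1+t)/2$.
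All elements have positive mass.  Distinct $x_b$ are told apart by some $z_i$,
and distinct $z_i$ by some $x_b$.  The $z_i$ are exactly the elements below
$x_{(1,\ldots,1)}$.  Hence $X$ is separated.

Condition on which observations are anchor observations and on their values.  If
some $z_i$ is absent, the $X$-pattern does not involve the $i$th bit of any point
observation.  The $Y$-values are then fair bits, independent of each other and
of this pattern, whatever the value of $t$.  If all $z_i$ are present, there are
at most $n-k$ point observations.  The conditional law is then a polynomial in
$t$ of degree at most $n-k$.
\end{proof}

\subsection{Completion and sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that the dimension is at most $v<\infty$, and apply
Theorem~\ref{thm:finite} with $w=1$.  Inequalities \eqref{eq:easy} and
\eqref{eq:inverse} give (b), and part (i) gives (d).  Taking $n=N(P)$ in
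\eqref{eq:inverse} gives $R_{v,1}\geq c\,N(P)^{-r(4v+6)}$ for some $c>0$.
Together with \eqref{eq:test}, this gives (c).

Suppose that the dimension is infinite.  Proposition~\ref{prop:adaptation}
contradicts (c) and gives the stated sample sizes.  Given $m$, apply
Proposition~\ref{prop:parity} with $k=\max(m,2)$ and let $L\to\infty$.  Then
$\Delta_m\to0$.  On the other hand, $R_{k,1}\geq c_k$, so \eqref{eq:test} with
$\alpha=1/4$ bounds $N(P_f)$ uniformly in $L$.  Thus (b) fails.  For a partial
order, Lemmas~\ref{lem:copy} and~\ref{lem:exact} give, for every $k\geq2$, a
dependent and an independent law that have $X$ separated and have the same law
of patterns of size $k$.  Thus (d) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\noindent\emph{Upper bounds.}
Order $v+4$ is given by Theorem~\ref{thm:finite}(iii).  If $Y$ is uniform on
$\{0,1\}$, then $\E\{(2Y-1)\1_A(X)\}=2\nu(A\times\{1\})$, and
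$(2Y_1-1)(2Y_2-1)=2\,\1\{Y_1=Y_2\}-1$.  With $\sim$ defined by $v$ anchors,
\[
 \E\bigl[(2\,\1\{Y_1=Y_2\}-1)\,\1\{X_1\sim X_2\}\bigr]
 =4\,\E\sum_{A\in\Ac_v}\nu(A\times\{1\})^2=2R_{v,1}.
\]
The left-hand side has order $v+2$, and it is consistent by
Theorem~\ref{thm:finite}(i).

\medskip
\noindent\emph{The lower bound.}
The order $\mathsf B_v$ has dimension $v$.  Indeed, its nonempty questions are
the $v$ free questions $\{x>z_i\}$ and questions of the form $\{x<x_b\}$.  A
question of the first kind is disjoint from one of the second.  Questions of the
second kind have at most $v+1$ joint answers, so at most $v$ of them are free.
By Lemma~\ref{lem:exact}, a coefficient of order at most $v+1$ is affine along
$P^{(t)}$.  If it is nonnegative on $[-1,1]$ and vanishes at $t=0$, it vanishes
identically, and so is not consistent.

\medskip
\noindent\emph{Dominance.}
Put $k=p-1$ and $x_b=(2b_1-1,\ldots,2b_k-1,-\sum_ib_i)$.  Let $z_i$ have $i$th
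coordinate $0$, last coordinate $-p$, and all other coordinates $-2$.  These
points form a copy of $\mathsf B_k$, so the order must be at least $p+1$.

For the upper bound, consider a free family of upper orthants.  For each member
there is a point outside it and inside all the others.  Its corner must then
strictly exceed all the other corners in some coordinate.  The family thus has
at most $p$ members.  The same holds for lower orthants, so the dimension is at
most $2p$, and order $2p+4$ suffices.
\end{proof}

\section{Further consequences and comparison}

\subsection{Censored, set-valued and functional data}

Order the closed intervals of the extended real line by $[l,u]<[l',u']$ if
$u<l'$.  This covers left, right and interval censoring.  The questions
$\{x>z\}$ are nested, and so are the questions $\{x<z\}$.  The dimension is
therefore at most two.  Thus $\ts_2$, of order six, characterises independence
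between the type of a censored variable and a real covariate.  In particular it
is positive in the censored example of the introduction.  For two censored
variables, $R_{2,2}$ has order eight.  These statements concern the recorded
intervals, so dependence introduced by the censoring mechanism counts as
dependence.

In contrast, finite sets of integers under inclusion contain every finite
partial order.  So do continuous functions under the pointwise order.  These
orders have infinite dimension, and Theorem~\ref{thm:dichotomy} shows that they
admit no analogue of $\ts$ of any order.

\subsection{Ranks and orientations of random vectors}

Every semialgebraic comparison system on $\R^p$ has finite dimension, because
$k$ polynomials of bounded degree in $p$ variables have only polynomially many
sign patterns \citep{Warren}.  Coordinatewise ranks form a system of dimension
$p$.  For them, Theorem~\ref{thm:finite} recovers the order $p+q+4$ of
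\citet{WDM} and adds the bound \eqref{eq:inverse}.

Orientations give a coefficient with a different invariance.  Earlier
affine-invariant procedures include the interdirection test of \citet{GR}, which
is directed at correlation, and the distance correlation of \citet{Dueck}, which
requires second moments.

\begin{corollary}[an affine-invariant sign covariance]\label{cor:affine}
There is a nonnegative coefficient of order $p^2+q^2+4$ on $\R^p\times\R^q$
whose kernel depends only on the orientations of the simplices spanned by the
observations.  It is invariant under invertible affine transformations of either
vector.  If neither margin is concentrated on a hyperplane, it vanishes if and
only if $X\indep Y$.
\end{corollary}

\begin{proof}
Put $D(x_0,\ldots,x_p)=\det(x_1-x_0,\ldots,x_p-x_0)$, and use the relation
$\{D>0\}$, of arity $p+1$.  Its nonempty questions are open half-spaces, of
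which at most $p$ are free.  The answers at an anchor record the sign of $D$, so
the partitions are affinely equivariant.  We take $R_{p,q}$.  By
Theorem~\ref{thm:finite}, it remains to show that $X$ is separated.

Let $X$ and $\widetilde X$ be conditionally iid given $X^\circ$.  For
$z\in(\R^p)^{p-1}$ there is an affine map $\pi:\R^p\to\R^2$ such that
$D(x,y,z)=\det(\pi x,\pi y)$.  Equality of types and Fubini's theorem give the
following for almost every $z$.  Almost surely, $\det(\pi X,\pi y)$ and
$\det(\pi\widetilde X,\pi y)$ have the same sign for $P_X$-almost every $y$.

Suppose that $\det(\pi X,\pi\widetilde X)\neq0$.  The two signs differ whenever
$\pm\pi y$ is a nonzero nonnegative combination of $\pi X$ and
$\pi\widetilde X$.  The line spanned by $\pi X$ then belongs to a nondegenerate
closed arc of lines that is null for its own law.  The union of all such arcs is
a countable union of them, and so is null.  Hence
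$D(X,\widetilde X,z)=0$ almost surely.  By Fubini's theorem and continuity, this
holds almost surely for all $z$ with entries in the support of $P_X$.  The
support spans $\R^p$ affinely, so any two distinct points can be completed to an
affine basis by points of the support.  It follows that $X=\widetilde X$ almost
surely, which means that $X$ is separated.
\end{proof}

\subsection{Comparisons of distances}

Consider the relation $|x_1-x_2|<|x_1-x_3|$.  In $\R^p$ its questions are
half-spaces in the variables $(x,|x|^2)$, so the dimension is at most $p+1$.  In
an infinite-dimensional separable Hilbert space with orthonormal basis $(u_i)$,
the questions $\{x:|x-u_i|<|x+u_i|\}$ are free.  The dimension is then infinite,
and it remains so when further relations are added.

Theorem~\ref{thm:dichotomy} therefore limits every coefficient of fixed order
that is built from comparisons of distances in such a space and vanishes under
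independence.  Examples are the ball covariance of \citet{Pan} with unit weights
and the metric version of $\ts$ in \citet{BD14}.  Each tends to zero along a
sequence of alternatives that an oracle detects, from the same comparisons, with
a bounded number of observations.

\subsection{Outlook}

Theorem~\ref{thm:order} leaves a gap of two between the upper and lower bounds
for a real second variable.  For two partially ordered variables the worst-case
order lies between $\max(v,w)+2$ and $v+w+4$, and we do not know whether the sum
is needed.  Particular systems may require fewer observations than the general
construction, as $\ts$ itself shows.  We also make no claim that the exponent in
\eqref{eq:inverse} is optimal, or that the test \eqref{eq:test} is efficient.
The best exponent in Theorem~\ref{thm:dichotomy}(c), as a function of the
dimension, remains to be determined.

\end{document}
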